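# Exact Global and Local Adaptation at Once: A Block Testing and Clipping Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BlockJS estimator of Cai (1998) has three objectives: global adaptivity, adaptivity at each point, and complete removal of pure noise. We ask whether these remain compatible when exact constants are required in place of rates. In the white noise model, they do.

We build two bands from blockwise chi-square tests of a fixed polynomial order $r$, and clip an arbitrary pilot estimator to them. On every Besov ball with $p,q\ge1$ and $1/p<\alpha<r$, this adds a vanishing fraction of the minimax risk to the integrated risk of the pilot. Whatever the pilot, the result removes pure noise, and its maximal risk at interior points has the smallest constant possible for an estimator that does so. This holds simultaneously over pointwise Hölder, Hölder and Sobolev classes of any radius and any smoothness $\beta<r$ that is not an even integer. A second tuning gives up noise removal and attains the smallest constant possible for a rate-adaptive estimator. With Zhang's empirical Bayes rule as the pilot, one estimator attains both the global and the local exact constants.

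**Keywords:** Adaptivity; Besov space; Block thresholding; Exact constant; Oracle inequality; Pointwise estimation.

**AMS Subject Classification:** Primary 62G07, Secondary 62G20.

## 1 Introduction

Block thresholding serves global and local estimation at the same time. Cai (1998) showed that the James–Stein rule on blocks of $\log n$ wavelet coefficients attains the minimax rate of integrated risk over Besov balls with $p\ge2$. It also attains the adaptive rate at a point, and it removes pure noise. The block length is a compromise: term-by-term rules lose the global rate, and blocks of length $(\log n)^{1+\delta}$ lose the local rate.

Exact constants have been found for the two risks separately, by different methods. For integrated risk, Efromovich and Pinsker (1984) obtained sharp adaptation over Sobolev balls, and Zhang (2005) obtained it over Besov balls. Cai and Zhou (2009) gave a block thresholding rule that is sharp for $p=q=2$. These methods pool information from the whole interval.

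For the risk at a point, adaptation costs a logarithmic factor (Lepski 1990; Brown and Low 1996). The exact constant was found by Lepski and Spokoiny (1997) for Hölder smoothness up to two, by Tsybakov (1998) for Sobolev classes, and by Klemelä and Tsybakov (2001) for more general scales. Their estimators use kernels optimized for the scale at hand.

The results we know that join the two risks concern rates. See Cai and Low (2005), and Cai, Low and Zhao (2007), who show that the two risks can conflict. Schmidt-Hieber (2013) treats all $L_p$ losses together over Hölder balls, and asks whether simultaneously optimal estimators can be constructed by a generic method.

In the present paper we ask whether the compromise made by BlockJS is unavoidable at the level of constants. We show that it is not, and the method is generic. Any pilot estimator can be made exactly optimal at interior points while its integrated risk grows by a negligible amount. The global statement covers Besov balls with $p,q\ge1$ and $1/p<\alpha<r$, where $r$ is a fixed order. The local statement covers smoothness $\beta<r$ other than the even integers, where we obtain only the rate. The pilot may depend on the data in any way, and no sample splitting is used.

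The local classes include the one used by Cai, which imposes its Hölder condition at a single point. A function in this class may oscillate rapidly close to that point. Our procedure also uses no optimal kernel, so the same estimator is sharp over three different scales of classes.

Several ingredients come from earlier work. The block statistics are those of block thresholding. Windows are selected by Lepski's scheme (Lepski, Mammen and Spokoiny 1997), with tests on the residuals of a polynomial fit as in Spokoiny (1998). Schmidt-Hieber (2013) uses truncation to reconcile different losses. Cai, Low and Ma (2014) study bands that may miss the function on a small set.

Section 2 defines the function classes and Section 3 the procedure. Section 4 gives the optimality results. Block sizes and thresholds are discussed in Section 5, and limitations in Section 6. The proofs are in Section 7.

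## 2 Function Classes

We observe
$$dY(u)=f(u)\,du+n^{-1/2}dW(u),\qquad 0\le u\le1,$$
where $W$ is a standard Wiener process. Fix an integer $r\ge1$, and let $\mathcal P$ denote the polynomials of degree less than $r$.

### 2.1 Global classes

Take a periodized orthonormal wavelet basis whose wavelet has compact support and $r$ continuous derivatives. Write $f=\xi+\sum_{j\ge0}\sum_k\theta_{jk}\psi_{jk}$. The Besov ball $B^\alpha_{p,q}(M)$ is defined by
$$|\xi|^q+\sum_{j\ge0}\big(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)^q\le M^q,$$
with the usual change for $q=\infty$. We always assume
$$1\le p,q\le\infty,\qquad 1/p<\alpha<r. \tag{1}$$
The minimax integrated squared error $R_n^*$ over this ball is of order $\rho_n=n^{-2\alpha/(2\alpha+1)}$ (Donoho and Johnstone 1998).

### 2.2 Local classes

Let $0<\beta<r$. Let $m$ be the largest integer less than $\beta$, and put $\beta'=\beta-m\in(0,1]$. For an interval $U$ containing a point $t$, let $[g]_U$ be one of three seminorms:

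- (a) $\sup_{u\in U,\,u\ne t}|g^{(m)}(u)-g^{(m)}(t)|/|u-t|^{\beta'}$ (pointwise Hölder);
- (b) $\sup_{u,v\in U,\,u\ne v}|g^{(m)}(u)-g^{(m)}(v)|/|u-v|^{\beta'}$ (Hölder);
- (c) $\|g^{(m+1)}\|_{L_{1/(1-\beta')}(U)}$, with $g^{(m)}$ absolutely continuous (Sobolev).

They satisfy (a) $\le$ (b) $\le$ (c). For fixed $M>0$ and $0<\delta<1/2$, and for $t\in[\delta,1-\delta]$, put
$$\mathcal F_t=\{f\in L_2[0,1]:[f]_{(t-\delta,t+\delta)}\le M\}.$$
Choice (a) gives Cai's class $\Lambda^\beta(M,t,\delta)$.

Each seminorm, taken with $t=0$, has an optimal recovery constant (cf. Donoho 1994):
$$\kappa=\sup\{g(0):\ g\text{ has compact support},\ \|g\|_{L_2(\mathbb R)}\le1,\ [g]_{\mathbb R}\le1\}\in(0,\infty).$$
For example, in cases (a) and (b) with $\beta\le1$, the extremal function has the form $(c-|u|^\beta)_+$, and
$$\kappa=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^{\beta/(2\beta+1)}.$$

For a parameter $0\le\gamma\le1/(2r+1)$, define
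$$\epsilon_n^2=2\Big(\frac1{2\beta+1}-\gamma\Big)\frac{\log n}{n},\qquad \varphi_n(\gamma)=\kappa\,M^{1/(2\beta+1)}\epsilon_n^{2\beta/(2\beta+1)}. \tag{2}$$

## 3 The BlockClip Procedure

Let $J=\lfloor\log_2n\rfloor$ and $\sigma_j=(2^j/n)^{1/2}$. Let $\Pi_j$ be the orthogonal projection onto functions that agree with a member of $\mathcal P$ on each dyadic interval of length $2^{-j}$. Put $f_j=\Pi_jf$. Let $Y_j$ be its empirical version, whose coefficients are the integrals against $dY$ of an orthonormal basis of this space.

Denote by $I_i(t)$ the dyadic interval of level $i$ that contains $t$. For a dyadic interval $I$, let $I^+$ be the union of $I$ and its neighbors of the same level in $[0,1]$.

**Blocks.** For $I$ of level $i$ and $i<j\le J$, put
$$S_{I,j}=\sqrt n\,\min_{P\in\mathcal P}\|Y_j-P\|_{L_2(I^+)}.$$
This is the length of a normal vector with identity covariance and dimension
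$$L_{I,j}=r(2^j|I^+|-1)\le3r2^{j-i}.$$
Given numbers $x_i>0$, call $I$ *active* if
$$S_{I,j}>\sqrt{L_{I,j}}+\sqrt{2x_i}+2\quad\text{for some } j\in(i,J]. \tag{3}$$
Intervals of level $J$ are inactive.

**Bands.** Let $\hat\imath(t)$ be the smallest level $i\ge0$ such that $I_i(t),\dots,I_J(t)$ are all inactive. The band $\mathcal C(t)$ is the closed interval with center $Y_{\hat\imath(t)}(t)$ and half-width
$$w(t)=A\,\sigma_{\hat\imath(t)},\qquad A=X^{16}.$$
With $\ell=(\log\log n)^2$, we use two choices of parameters.

| Band | $x_i$ | $X$ |
|---|---|---|
| narrow, $\mathcal C_1$ | $\ell$ | $\ell$ |
| wide, $\mathcal C_2$ | $\ell+\max\{0,\log(2^in^{-\gamma})\}$ | $2\log n$ |

Subscripts 1 and 2 on $A$, $w$ and $\hat\imath$ refer to the two bands. In both cases $x_i\le X$ for large $n$.

**Clipping.** Let $\tilde f$ be any pilot estimator.

1. Let $\bar f(t)$ be the point of $\mathcal C_1(t)$ nearest to $\tilde f(t)$.
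2. Let $\hat f^*(t)$ be the point of $\mathcal C_2(t)$ nearest to $\bar f(t)$.
3. If $\mathcal C_2(t)\subset[-2A_2n^{-1/2},2A_2n^{-1/2}]$ for all $t$, replace $\hat f^*$ by the zero function.

We call $\hat f^*$ the *BlockClip* estimator. Apart from the pilot, it depends only on $r$ and $\gamma$. With $\gamma=0$ it removes pure noise.

**Theorem 1** *If $\gamma=0$ and $f\equiv0$, then $P(\hat f^*\equiv0)\to1$ for every pilot.*

## 4 Optimality of the BlockClip Procedure

Throughout this section, $0\le\gamma\le1/(2r+1)$ is fixed.

### 4.1 Global Properties

The first result compares BlockClip with its pilot, at each point and for each realization of the data.

**Theorem 2 (Oracle inequality)** *There is a random function $\Delta_n\ge0$, depending on $f$ but not on the pilot, such that*
$$(\hat f^*(t)-f(t))^2\le(\tilde f(t)-f(t))^2+\Delta_n(t)\quad\text{for all }t.$$
*For every Besov ball satisfying (1),*
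$$\sup_{f\in B^\alpha_{p,q}(M)}E\int_0^1\Delta_n(t)\,dt=o(\rho_n).$$

Thus an asymptotically minimax pilot remains asymptotically minimax.

### 4.2 Local Adaptation

**Theorem 3** *Let $0<\beta<r$, where $\beta$ is not an even integer. For each of the seminorms (a)–(c), every $M$ and $\delta$, and every pilot,*
$$\sup_{t\in[\delta,1-\delta]}\ \sup_{f\in\mathcal F_t}E(\hat f^*(t)-f(t))^2\le(1+o(1))\,\varphi_n^2(\gamma).$$
*If $\beta<r$ is an even integer, the left side is $O(\varphi_n^2(\gamma))$. At $f\equiv0$, the risk at each point is at most $n^{\gamma-1+o(1)}$.*

The constant cannot be improved, in either of two senses. Part (i) below is the familiar lower bound of Lepski and Spokoiny (1997), stated for our classes. Part (ii) shows that noise removal alone forces the constant, even when $\beta$ and $M$ are known.

**Theorem 4** *Let $0<\beta<r$, take any of the seminorms (a)–(c), and let $\hat f$ be any sequence of estimators.*

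*(i) Fix $t\in[\delta,1-\delta]$. If $E_0\hat f(t)^2\le n^{\gamma-1+o(1)}$, then*
$$\sup_{f\in\mathcal F_t}E(\hat f(t)-f(t))^2\ge(1-o(1))\,\varphi_n^2(\gamma).$$

*(ii) If $P_0(\hat f\equiv0)\to1$, then*
$$\sup_{t\in[\delta,1-\delta]}\ \sup_{f\in\mathcal F_t}E(\hat f(t)-f(t))^2\ge(1-o(1))\,\varphi_n^2(0).$$

Call an estimator *rate-adaptive* at $t$ if its maximal risk over $\mathcal F_t$ is $O((\log n/n)^{2\beta/(2\beta+1)})$ for every $\beta<r$. Since all the classes contain zero, such an estimator satisfies the hypothesis of (i) with $\gamma=1/(2r+1)$.

### 4.3 The Three Objectives

Zhang (2005, Theorem 3.4) constructs a single estimator whose maximal integrated risk is $(1+o(1))R_n^*$ over every Besov ball with $\alpha>0$ and $p>1/(\alpha+1/2)$. Combining this with Theorems 1–4 answers our question.

**Corollary** *Use Zhang's estimator as the pilot and take $\gamma=0$. Then BlockClip has all of the following properties.*

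1. *Its maximal integrated risk is $(1+o(1))R_n^*$ over every Besov ball satisfying (1).*
2. *If $f\equiv0$, it is the zero function with probability tending to one.*
3. *For each seminorm (a)–(c), every $M$ and $\delta$, and every $\beta\in(0,r)$ that is not an even integer, its maximal risk over $t\in[\delta,1-\delta]$ and $f\in\mathcal F_t$ is $(1+o(1))\varphi_n^2(0)$. No estimator with property 2 has a smaller constant.*

*With $\gamma=1/(2r+1)$, property 1 still holds. Over the same local classes, the constant at each $t\in[\delta,1-\delta]$ is then the smallest possible for an estimator that is rate-adaptive at $t$.*

Exact global efficiency therefore costs nothing locally. Noise removal does have a cost. Compared with the best rate-adaptive estimator, it multiplies the maximal local risk by
$$\frac{\varphi_n^2(0)}{\varphi_n^2(1/(2r+1))}=\Big(\frac{2r+1}{2(r-\beta)}\Big)^{2\beta/(2\beta+1)}.$$

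## 5 Choices of Block Size and Threshold Level

This section explains the design informally. In a block of dimension $L$, test (3) responds to signal energy above roughly
$$2x+2\sqrt{2Lx},$$
in units of the noise variance.

The exact local constant requires this to be $2x(1+o(1))$, the energy needed by a test that knows the shape of the signal. That happens when $L=o(x)$. Small blocks can therefore replace all the optimal kernels at once.

The exact global constant requires detection of signals whose energy per coordinate is a small fraction of the noise variance. That happens when $L/x\to\infty$. For $x$ of order $\log n$, the length $L=\log n$ meets both requirements up to constant factors and neither exactly. This is why (3) uses all block sizes.

The narrow band makes the error at a point $o(\varphi_n)$ with high probability, but its rare failures can be very large. The wide band limits those failures. What remains of the local risk comes from bumps too weak for the wide band to detect, and the tallest such bump has height about $\varphi_n$. Both bands are wide enough to contain $f$ on most of $[0,1]$, and clipping to an interval that contains $f(t)$ cannot increase the error.

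## 6 Discussion

The results are asymptotic and are proved for the white noise model at interior points. The exponent in $A=X^{16}$ was chosen to keep the proofs short. The remainder terms decay very slowly, and we make no claim about numerical performance. Clipping may also introduce discontinuities.

When $\beta$ is an integer, a polynomial of degree $\beta$ is invisible to the tests but not to the seminorm. For odd $\beta$, symmetrization removes this term in Lemma 5. For even $\beta$ it does not, which is why only the rate is claimed there.

## 7 Proofs

We write $C$ and $c$ for positive constants that do not depend on $n$, $f$, $t$ or the pilot. We take $n$ large, and often omit the argument $t$. Note that $e^{-\ell}$ tends to zero faster than any power of $1/\log n$.

### 7.1 Properties of the bands

Expansion in Legendre polynomials gives
$$\sup_I|P|\le r|I|^{-1/2}\|P\|_{L_2(I)},\qquad P\in\mathcal P. \tag{4}$$
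Hence $\zeta_j(t)=Y_j(t)-f_j(t)$ is centered normal with variance at most $r^2\sigma_j^2$. Put
$$b_j(t)=\inf_{P\in\mathcal P}\ \sup_{I_j(t)^+}|f-P|.$$
This is nonincreasing in $j$, and (4) gives $|f(t)-f_j(t)|\le(1+r)b_j(t)$. The normal vector that defines $S_{I,j}$ has a mean of length
$$\mu_{I,j}=\sqrt n\,\min_{P\in\mathcal P}\|f_j-P\|_{L_2(I^+)}.$$

For either band, let $D(t)$ be the distance from $f(t)$ to $\mathcal C(t)$. If $y'$ is the point of $\mathcal C(t)$ nearest to $y$, then
$$|y'-f(t)|\le\max\{|y-f(t)|,D(t)\},\qquad |y'-f(t)|\le D(t)+2w(t). \tag{5}$$
Let $\mathcal E(t)$ be the event that $|\zeta_j(t)|\le2r\sqrt X\sigma_j$ for all $0\le j\le J$. Its complement has probability at most $(J+1)e^{-2X}$. We write $D_1,\mathcal E_1$ and $D_2,\mathcal E_2$ for the two bands.

**Lemma 1** *The first two statements hold for either band.*

*(i) If $\hat\imath\le j\le J$, then $|Y_j(t)-Y_{\hat\imath}(t)|\le C\sqrt X\sigma_j$.*

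*(ii) On $\mathcal E(t)$, we have $D(t)\le(1+r)b_j(t)+C_1\sqrt X\sigma_j$ for every $0\le j\le J$.*

*(iii) If $b_J(t)\le C$, then $E\,D_2(t)^21_{\mathcal E_2(t)^c}=o(1/n)$.*

*Proof.* For $\hat\imath\le i<J$, the interval $I=I_i(t)$ is inactive, so $S_{I,i+1}\le C\sqrt X$. On $I$, the function $Y_i$ is the projection of $Y_{i+1}$ onto $\mathcal P$. Hence $\|Y_{i+1}-Y_i\|_{L_2(I)}\le C\sqrt{X/n}$. By (4) on $I_{i+1}(t)$, we get $|Y_{i+1}(t)-Y_i(t)|\le C\sqrt X\sigma_{i+1}$. Summing over $i$ proves (i).

For $j\ge\hat\imath$, (ii) follows from (i) and the triangle inequality. For $j<\hat\imath$, on $\mathcal E(t)$,
$$|f(t)-Y_{\hat\imath}(t)|\le(1+r)b_j(t)+2r\sqrt X\sigma_{\hat\imath}. \tag{6}$$
The last term is at most $w(t)$, so (ii) holds in this case too.

By (i) with $j=J$, we always have $D_2\le(1+r)b_J+|\zeta_J|+C\sqrt{\log n}$. Since $P(\mathcal E_2^c)\le(J+1)n^{-4}$, the Cauchy–Schwarz inequality gives (iii). ∎

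Suppose $b_i(t)\le\sigma_i$ and let $I=I_i(t)$. Since $\Pi_j$ is a contraction on $L_2(I^+)$ and fixes $\mathcal P$, we have $\mu_{I,j}\le\sqrt3\,b_i/\sigma_i<2$. A standard normal vector $Z$ in $\mathbb R^L$ satisfies $P(\|Z\|>\sqrt L+\sqrt{2x})\le e^{-x}$. Therefore
$$P(I_i(t)\text{ is active})\le Je^{-x_i}\quad\text{whenever } b_i(t)\le\sigma_i. \tag{7}$$

Let $i^\circ(t)$ be the smallest $i\le J$ with $b_i(t)\le\sigma_i$, or $J$ if there is none. Put
$$\tau(t)=\sigma_{i^\circ(t)},\qquad F(t)=\mathcal E_1(t)^c\cup\{\hat\imath_1(t)>i^\circ(t)\}.$$

**Lemma 2** *Uniformly in $f$ and $t$,*
$$E\,w_2(t)^21_{F(t)}=o(1)\,\{\tau(t)^2+n^{\gamma-1}\}.$$

*Proof.* If $\hat\imath=i+1$, then $I_i(t)$ is active. So (7) gives $P(F)\le CJ^2e^{-\ell}$. For the wide band, $2^ie^{-x_i}\le n^\gamma e^{-\ell}$, and (7) gives
$$E\,\sigma_{\hat\imath_2}^21\{\hat\imath_2>i^\circ\}\le2J^2e^{-\ell}n^{\gamma-1}.$$
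Thus $Ew_2^21_F\le CA_2^2J^2e^{-\ell}(\tau^2+n^{\gamma-1})$, and $A_2^2J^2e^{-\ell}\to0$. ∎

**Proof of Theorem 1.** Here $b_i\equiv0$. By (7), the probability that some interval is active for the wide band is at most
$$\sum_{i<J}2^i\cdot J2^{-i}e^{-\ell}\to0.$$
If none is active, then $\mathcal C_2(t)$ has center $Y_0(t)$ and half-width $A_2n^{-1/2}$. Since $\sup_t|Y_0(t)|=O_P(n^{-1/2})$, the third clipping step applies with probability tending to one. ∎

### 7.2 The global risk

**Lemma 3** *Under (1), every $f\in B^\alpha_{p,q}(M)$ satisfies $\|b_i\|_\infty\le C$ and $\|b_i\|_p\le C2^{-i\alpha}$.*

*Proof.* For $I$ of level $i$, let $b(I)$ be the value of $b_i$ on $I$. Let $m_j(I)$ be the largest $|\theta_{jk}|$ among the wavelets of level $j$ whose support meets $I^+$. Approximate the levels $j<i$ by Taylor polynomials and the other levels by zero. This gives
$$b(I)\le C\sum_j2^{j/2}\min\{1,2^{(j-i)r}\}\,m_j(I).$$
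A wavelet of level $j$ meets at most $C\max\{1,2^{i-j}\}$ of the sets $I^+$. So the $\ell_p$ norm of $(b(I))_I$ is at most
$$C\sum_{j\ge i}2^{-j(\alpha-1/p)}+C\sum_{j<i}2^{(j-i)(r-1/p)}2^{-j(\alpha-1/p)}\le C2^{-i(\alpha-1/p)}.$$
Both claims follow. ∎

From now on we use only the conclusion of Lemma 3. If $p=\infty$, we may therefore replace it by a finite $p>\max\{1,1/\alpha\}$. Put $\nu=p(2\alpha+1)$, so that $\nu>3$. Write $|\cdot|$ for Lebesgue measure. Since $2^{-j}=1/(n\sigma_j^2)$, Markov's inequality gives
$$|\{b_j>cu\}|\le C(u/\sigma_j)^{2\alpha p}\,v^{-\nu}\qquad\text{for } u=v\sqrt{\rho_n}. \tag{8}$$

The next lemma is the main step. It says that both bands contain $f$ up to a negligible $L_2$ error.

**Lemma 4** *For either band, $E\int_0^1D(t)^21_{\mathcal E(t)}dt=o(\rho_n)$, uniformly over a Besov ball satisfying (1).*

*Proof.* Put
$$Q(v)=E\,\big|\{t:D(t)>v\sqrt{\rho_n}\text{ and }\mathcal E(t)\text{ holds}\}\big|.$$
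Fix $v_0\in(0,1)$. Constants in this proof may depend on $v_0$. We bound $Q(v)$ for $v\ge v_0$ in two ways.

*A tail bound.* Let $u=v\sqrt{\rho_n}$, and let $j\le J$ be the largest level with $C_1\sqrt X\sigma_j\le u/2$. Such a level exists because $X/n=o(\rho_n)$. By Lemma 1(ii), $Q(v)\le|\{b_j>cu\}|$.

If $j=J$, then $u\ge c\sqrt X\to\infty$, and this set is empty by Lemma 3. Otherwise $u/\sigma_j\le C\sqrt X$, and (8) applies. In both cases
$$Q(v)\le CX^{\alpha p}v^{-\nu}. \tag{9}$$

*A uniform bound.* Let $u_0=v_0\sqrt{\rho_n}$, and let $i_*$ be the largest level with $A\sigma_{i_*}\le u_0$. For large $n$ we have $0\le i_*<J$. Define
$$H_i=\{t:\ I_i(t)\text{ is inactive and }|f(t)-f_i(t)|>A\sigma_i/2\}.$$
Suppose that $D(t)>u_0$ and $\mathcal E(t)$ holds, and put $i=\max\{i_*,\hat\imath\}$. Then
$$|f(t)-Y_{\hat\imath}(t)|>u_0+A\sigma_{\hat\imath}\ge A\sigma_i.$$
By Lemma 1(i), $|f_i(t)-Y_{\hat\imath}(t)|\le C\sqrt X\sigma_i$. Hence $t\in H_i$, and
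$$Q(v_0)\le\sum_{i=i_*}^JE|H_i|.$$

Put $v_i=A\sigma_i/\sqrt{\rho_n}$. These numbers grow geometrically, and $v_{i_*}>v_0/\sqrt2$. By (8), $|H_i|\le CA^{2\alpha p}v_i^{-\nu}$. So the levels with $v_i>A$ contribute at most $CA^{-p}\le C/A$ in total.

There are $O(\log A)$ remaining levels, and each has $2^i\le n^{1/(2\alpha+1)}$. For such a level, choose $j$ with $A^3\le2^{j-i}<2A^3$. Then $j\le J$. By (8),
$$|\{|f-f_j|>A\sigma_i/4\}|\le CA^{-\alpha p}v_i^{-\nu}\le C/A.$$
For $I$ of level $i$, we have $\|f_j-f_i\|_{L_2(I)}\le\mu_{I,j}/\sqrt n$. Therefore
$$|\{t\in I:|f_j-f_i|>A\sigma_i/4\}|\le|I|\min\{1,\,16\mu_{I,j}^2/A^2\}.$$
If $\mu_{I,j}^2\le A^{7/4}$, the right side is at most $16A^{-1/4}|I|$.

If $\mu_{I,j}^2>A^{7/4}$, then $I$ is unlikely to be inactive. Indeed, inactivity implies
$$S_{I,j}^2\le L_{I,j}+C\sqrt X A^{3/2}=L_{I,j}+o(A^{7/4}).$$
But $S_{I,j}^2$ has mean $L_{I,j}+\mu_{I,j}^2$ and variance $2L_{I,j}+4\mu_{I,j}^2$, where $L_{I,j}\le CA^3$. By Chebyshev's inequality, $I$ is inactive with probability at most $CA^{-1/2}$.

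Summing over $I$ gives $E|H_i|\le CA^{-1/4}$. Summing over levels gives
$$Q(v)\le Q(v_0)\le CA^{-1/5}. \tag{10}$$

*Integration.* By (9) and (10),
$$\begin{aligned}
\rho_n^{-1}E\int D^21_{\mathcal E}&=\int_0^\infty2vQ(v)\,dv\\
&\le v_0^2+C\int_0^\infty v\min\{A^{-1/5},X^{\alpha p}v^{-\nu}\}\,dv\\
&\le v_0^2+CX^{2\alpha/(2\alpha+1)}A^{-(1-2/\nu)/5}.
\end{aligned}$$
Since $\nu>3$ and $A=X^{16}$, the last term is at most $CX^{-1/15}$. Let $n\to\infty$ and then $v_0\to0$. ∎

**Proof of Theorem 2.** There are three cases.

- If the third clipping step applies, the error is $|f(t)|\le D_2+2A_2n^{-1/2}$.
- If it does not apply and $\mathcal E_1(t)$ holds, two uses of (5) bound the error by $\max\{|\tilde f-f|,D_1,D_2\}$.
- In the remaining case, (5) bounds the error by $D_2+2w_2$.

So the pointwise inequality holds with
$$\Delta_n=D_1^21_{\mathcal E_1}+2D_2^2+8w_2^21_F+8A_2^2/n.$$
The first two terms have expected integral $o(\rho_n)$, by Lemmas 4 and 1(iii). The last term is $o(\rho_n)$. For the third, (8) gives
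$$\int\tau^2\le\sigma_0^2+\sum_{i<J}\sigma_{i+1}^2|\{b_i>\sigma_i\}|\le\frac1n+C\sum_i\sigma_i^2\min\{1,(\sigma_i/\sqrt{\rho_n})^{-\nu}\}\le C\rho_n.$$
Also $n^{\gamma-1}\le\rho_n$, because $\alpha<r$. Lemma 2 completes the proof. ∎

### 7.3 The local risk

We first show that the constant $\kappa$ also governs functions that are close to a polynomial on a long finite window. In the lemma, the seminorms are taken with $t=0$.

**Lemma 5** *Suppose $\beta\in(0,r)$ is not an even integer, and let $\eta>0$. For all sufficiently large $K$, the conditions*
$$[f]_{[-K,K]}\le1,\qquad P\in\mathcal P,\qquad\|f-P\|_{L_2[-K,K]}\le1$$
*imply $|f(0)-P(0)|\le\kappa+\eta$.*

*Proof.* Subtract from $f$ and $P$ the Taylor polynomial of $f$ of degree $m$ at zero. Then $|f(u)|\le|u|^\beta$. Next replace $f$ and $P$ by their even parts. This preserves the hypotheses and the values at zero. Now $P=\sum c_ku^k$ has no term of degree $\beta$.

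For $1\le R\le K$ we have $\|P\|_{L_2[-R,R]}\le CR^{\beta+1/2}$, and hence $|c_k|\le CR^{\beta-k}$. Taking $R=1$ shows that all the $c_k$ are bounded. Taking $R=K$ shows that those with $k>m$ tend to zero uniformly as $K\to\infty$.

Put $e=f-\sum_{k\le m}c_ku^k$ and fix $a\ge1$. For $K$ large in terms of $a$,
$$[e]_{[-2a,2a]}\le1,\qquad\|e\|_{L_2[-2a,2a]}\le1+1/a,\qquad e(0)=f(0)-P(0).$$
Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Put $\chi_a=\chi(\cdot/a)$ and $g=\chi_ae$. We claim that
$$[g]_{\mathbb R}\le1+Ca^{-\beta'}. \tag{11}$$

Write $g^{(m)}=\chi_ae^{(m)}+T$, where $T=\sum_{k<m}\binom mk\chi_a^{(m-k)}e^{(k)}$. On a unit interval $U\subset[-2a,2a]$, Taylor's formula and the equivalence of norms on polynomials give
$$\max_{k\le m}\sup_U|e^{(k)}|\le C\Big(\|e\|_{L_2(U)}+\sup_{u,v\in U}|e^{(m)}(u)-e^{(m)}(v)|\Big). \tag{12}$$

In cases (b) and (c), the right side of (12) is bounded, so $|T|+|T'|\le C/a$. In case (c) this gives
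$$[g]_{\mathbb R}\le1+Ca^{-1}(4a)^{1-\beta'},$$
which is (11). In case (b), for $u,v\in[-2a,2a]$,
$$|g^{(m)}(u)-g^{(m)}(v)|\le|u-v|^{\beta'}+C|u-v|/a\le(1+Ca^{-\beta'})|u-v|^{\beta'}.$$
This extends to $\mathbb R$, because $g$ is supported in $(-2a,2a)$.

In case (a), the right side of (12) is at most $Ca^{\beta'}$, so $|T|\le C$. Also $|e^{(m)}(0)|=m!\,|c_m|\le C$. For $|u|\le a$ we have $g^{(m)}=e^{(m)}$. For $|u|>a$,
$$|g^{(m)}(u)-g^{(m)}(0)|\le|u|^{\beta'}+C\le(1+Ca^{-\beta'})|u|^{\beta'}.$$
This proves (11) in all three cases.

By the definition of $\kappa$, we get $|e(0)|=|g(0)|\le\kappa(1+Ca^{-\beta'})$. Choose $a$ large. ∎

**Proof of Theorem 3.** Write $\varphi_n=\varphi_n(\gamma)$. All bounds are uniform over $t\in[\delta,1-\delta]$ and $f\in\mathcal F_t$.

*Step 1: reduction to the wide band.* Taylor's formula gives $b_j(t)\le M2^{(1-j)\beta}$ whenever $2^{1-j}<\delta$. Hence
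$$b_{i^\circ}\le\tau\le Cn^{-\beta/(2\beta+1)}.$$
Outside $F(t)$, (5) and Lemma 1(ii) with $j=i^\circ$ give $|\bar f-f|\le D_1+2w_1\le CA_1\tau$. Applying (5) to the wide band, and allowing for the third clipping step, we obtain
$$|\hat f^*(t)-f(t)|\le D_2+CA_1\tau+2w_21_F+2A_2n^{-1/2}. \tag{13}$$
Since $A_1$ is a power of $\log\log n$, Lemma 2 shows that the last three terms have second moment $o(\varphi_n^2)$.

Lemma 1(ii), with $2^j$ of order $(n/\log n)^{1/(2\beta+1)}$, gives $D_2\le C\varphi_n$ on $\mathcal E_2$. With Lemma 1(iii), this proves the bound $O(\varphi_n^2)$ for every $\beta<r$. For $f\equiv0$ we have $\tau=n^{-1/2}$ and may take $j=0$, so (13) gives the bound $n^{\gamma-1+o(1)}$.

Now suppose $\beta$ is not an even integer. Since $D_2/\varphi_n$ is bounded on $\mathcal E_2$, it remains to show that $D_2\le(1+o_P(1))\varphi_n$.

*Step 2: choice of a block.* Fix $\eta\in(0,1)$ and a large $K$ for which Lemma 5 holds. Define $\epsilon$, $h$ and the level $i$ by
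$$\epsilon=(1+2\eta)\epsilon_n,\qquad Mh^{\beta+1/2}=\epsilon,\qquad Kh\le2^{-i}<2Kh.$$
Let $I=I_i(t)$. Then $[t-Kh,t+Kh]\subset I^+\subset(t-\delta,t+\delta)$. Let $P$ be the projection of $f$ onto $\mathcal P$ in $L_2(I^+)$, and let $j=i+d$ for a fixed integer $d\ge1$. Then $\mu_{I,j}=\sqrt n\|f_j-P\|_{L_2(I^+)}$.

We claim that there is a function $f^\sharp$ with $f^\sharp(t)=f(t)$, $[f^\sharp]_{I^+}\le M$ and
$$\|f^\sharp-P\|_{L_2(I^+)}\le n^{-1/2}\mu_{I,j}+CM2^{-i(\beta+1/2)}2^{-d\min\{\beta,1\}}. \tag{14}$$

If $\beta>1$, then $f$ minus its Taylor polynomial at $t$ has derivative at most $CM2^{-i(\beta-1)}$ in absolute value on $I^+$. So $|f-f_j|\le CM2^{-i\beta}2^{-d}$ there. If $\beta\le1$ and the seminorm is (b) or (c), then $|f-f_j|\le CM2^{-j\beta}$ on $I^+$. In these cases take $f^\sharp=f$.

There remains case (a) with $\beta\le1$. Subtract a constant so that $f(t)=0$. Let $f^\sharp(u)$ be the point of $[-M|u-t|^\beta,M|u-t|^\beta]$ nearest to $P(u)$.

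By (4), $|P|\le CM2^{-i\beta}$ on $I^+$. So $P$ varies by at most $CM2^{-i\beta}2^{-d}$ on each interval $I'\subset I^+$ of level $j$. For $u\in I'$, the average of $f$ over $I'$ is at most $M|u-t|^\beta+M2^{-j\beta}$ in absolute value. This average equals that of $f_j$. Hence
$$|P(u)-f^\sharp(u)|\le\Big|\frac1{|I'|}\int_{I'}(P-f_j)\Big|+CM2^{-j\beta},\qquad u\in I'.$$
Averaging is a contraction in $L_2$, so (14) follows.

Since $M2^{-i(\beta+1/2)}\le(2K)^{\beta+1/2}\epsilon$, we can fix $d$, independent of $n$, so that the last term of (14) is at most $\eta\epsilon_n$.

*Step 3: the signal is either detected or small.* We have $b_i\le C_K\sqrt{\log n}\,\sigma_i$, with $C_K$ depending on $K$. Since $A_2/\sqrt{\log n}\to\infty$, (6) shows that
$$D_2=0\quad\text{on }\mathcal E_2\cap\{\hat\imath_2>i\}. \tag{15}$$

Suppose first that $\mu_{I,j}>(1+\eta)\sqrt n\,\epsilon_n$. The dimension $L_{I,j}$ is bounded, and $2^i=n^{1/(2\beta+1)+o(1)}$. So the threshold in (3) for the wide band is $(1+o(1))\sqrt n\,\epsilon_n$. Meanwhile $S_{I,j}\ge\mu_{I,j}-O_P(1)$. Thus $I$ is active with probability tending to one. By (15), $D_2=0$ with probability tending to one.

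Suppose next that $\mu_{I,j}\le(1+\eta)\sqrt n\,\epsilon_n$. Then (14) gives $\|f^\sharp-P\|_{L_2(I^+)}\le\epsilon$. Apply Lemma 5 to $f^\sharp(t+h\,\cdot)/(Mh^\beta)$ and $P(t+h\,\cdot)/(Mh^\beta)$. It gives
$$|f(t)-P(t)|\le(\kappa+\eta)Mh^\beta.$$
On $I$ we have $f_i-P=\Pi_i(f_j-P)$, so (4) gives $|f_i(t)-P(t)|\le r\sigma_i\mu_{I,j}$. On $\mathcal E_2\cap\{\hat\imath_2\le i\}$, Lemma 1(i) now yields
$$|Y_{\hat\imath_2}(t)-P(t)|\le C\sqrt{\log n}\,\sigma_i\le CK^{-1/2}Mh^\beta,$$
where $C$ does not depend on $K$, $d$ or $\eta$. If instead $\hat\imath_2>i$, we use (15).

In both cases, with probability tending to one,
$$D_2\le(\kappa+\eta+CK^{-1/2})\,(1+2\eta)^{2\beta/(2\beta+1)}\,\varphi_n/\kappa.$$
Take $\eta$ small and $K$ large. ∎

### 7.4 The lower bounds

**Proof of Theorem 4.** Fix a small $\eta>0$. Choose $g$ as in the definition of $\kappa$, with $g(0)\ge\kappa-\eta$. Define $h$ by $Mh^{\beta+1/2}=(1-\eta)\epsilon_n$, and put
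$$g_t=Mh^\beta g((\cdot-t)/h).$$
Then $g_t\in\mathcal F_t$, $\|g_t\|_2\le(1-\eta)\epsilon_n$ and $g_t(t)\ge(\kappa-\eta)Mh^\beta$.

(i) Let $V$ be the event $\{|\hat f(t)|>\eta Mh^\beta\}$. Markov's inequality gives
$$P_0(V)\le n^{\gamma-1/(2\beta+1)+o(1)}=\exp\{-(1+o(1))n\epsilon_n^2/2\}.$$
Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma,
$$P_{g_t}(V)\le\Phi\big(\Phi^{-1}(P_0(V))+\sqrt n\|g_t\|_2\big)\to0.$$
So the risk at $g_t$ is at least $(1-o(1))(\kappa-2\eta)^2M^2h^{2\beta}$. Let $\eta\to0$.

(ii) Take $\gamma=0$. We use the standard argument with many disjoint bumps; see, for example, Dümbgen and Spokoiny (2001). Choose $N$ points $t_1,\dots,t_N\in[\delta,1-\delta]$, with $N$ of order $1/h$, such that the functions $g_{t_k}$ have disjoint supports in $(0,1)$.

Under $P_0$, their likelihood ratios are $\Lambda_k=\exp(\mu Z_k-\mu^2/2)$. Here the $Z_k$ are independent standard normal variables, and
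$$\mu^2/2\le(1-\eta)^2(1+o(1))\log N.$$
For independent centered variables $U_k$ and $1\le s\le2$, we have $E|\sum U_k|^s\le2\sum E|U_k|^s$ (von Bahr and Esseen 1965). Since $(1+\eta)(1-\eta)^2<1$,
$$E_0\Big|\frac1N\sum_k\Lambda_k-1\Big|^{1+\eta}\le CN^{-\eta}e^{\eta(1+\eta)\mu^2/2}\to0.$$
It follows that $N^{-1}\sum_kP_{g_{t_k}}(\hat f\equiv0)\to1$. For some $k$, the risk at the point $t_k$ under $g_{t_k}$ is therefore at least $(1-o(1))(\kappa-\eta)^2M^2h^{2\beta}$. Let $\eta\to0$. ∎
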